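# The Price of Differential Privacy for Combinatorial and Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of $(\varepsilon,\delta)$-differentially private adversarial bandits over polytopes in $\mathbb R^N$ with polynomially many facets. For bandit linear optimization it is $\min\{T,\,N\sqrt T+N^{3/2}/\varepsilon\}$. For combinatorial actions of size $m$ and sufficiently long horizons, it is $\sqrt{mNT}+\sqrt m\,N/\varepsilon$ under semi-bandit feedback and $m^{3/2}\sqrt{NT}+m^{3/2}N/\varepsilon$ under bandit feedback. In all three problems, privacy costs as much as $N/\varepsilon^2$ additional rounds of play. Earlier bounds multiplied $\sqrt T$ by a power of $1/\varepsilon$. One algorithm attains all three rates, and one shortest-path instance shows that the three privacy terms are optimal.

## 1 Introduction

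A system that recommends a route, a ranking or a slate of advertisements learns only about the option it chose. Its feedback comes from individual users, and its later choices may reveal what they reported. Differential privacy (Dwork et al., 2006) limits this leakage. We ask how much regret it costs.

Agarwal and Singh (2017) showed that with full information and linear losses, the cost is additive and nearly independent of the horizon. Under bandit feedback they obtained $\mathrm{poly}(N)\sqrt T/\varepsilon$. They asked whether an additive cost is possible there too, and what happens for semi-bandits and combinatorial bandits. We answer these questions and identify the additive term.

### 1.1 Upper Bounds: Privacy Costs $N/\varepsilon^2$ Rounds

Write $V\sqrt T$ for the optimal non-private regret of a problem in Table 1. Our algorithm has regret
$$\tilde O\Big(V\sqrt{T+N/\varepsilon^2}\Big)$$
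(Theorem 3.1 and Corollary 3.2). Here $\tilde O$ hides powers of $\log(MT/\delta)$, where $M$ is the number of facets of the decision polytope. Paths in acyclic graphs, bipartite matchings, rankings, $m$-subsets, cubes and simplices all have $M=O(N)$.

| Problem | Previous bound | This paper | Non-private |
|---|---|---|---|
| Semi-bandits | $\mathrm{poly}(N)\sqrt T/\varepsilon$ | $\sqrt{mNT}+\sqrt m\,N/\varepsilon$ | $\sqrt{mNT}$ |
| Combinatorial bandits | $\mathrm{poly}(N)\sqrt T/\varepsilon$ | $m^{3/2}\sqrt{NT}+m^{3/2}N/\varepsilon$ | $m^{3/2}\sqrt{NT}$ |
| Bandit linear optimization | $\mathrm{poly}(N)\sqrt T/\varepsilon$ | $N\sqrt T+N^{3/2}/\varepsilon$ | $N\sqrt T$ |

*Table 1: Regret up to logarithmic factors, for $M=\mathrm{poly}(N)$.*

For semi-bandits we also treat arbitrary action sets. There the leading term is unchanged, and our privacy term is larger by a factor of $\sqrt N$ (Theorem 3.7).

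### 1.2 Lower Bounds: The Privacy Terms Are Optimal

Theorem 4.1 matches each privacy term in Table 1. For bandit linear optimization it does so at every horizon. For semi-bandits it requires $T\ge N/\varepsilon$, and for combinatorial bandits $T\ge m^2N/\varepsilon$.

The leading terms are necessary without privacy, already on products of simplices (Audibert et al., 2014; Cohen et al., 2017).

### 1.3 Related Work

Thakurta and Smith (2013) gave the first private algorithms for adversarial bandits. Agarwal and Singh (2017) and, for $N$ arms, Tossou and Dimitrakakis (2017) reached the rate $\sqrt T/\varepsilon$ by perturbing each observed loss. Asi, Raman and Talwar (2025) used batching to obtain $\sqrt{NT/\varepsilon}$ for $N$ arms. The case $m=1$ of our bound replaces this by $\tilde O(\sqrt{NT}+N/\varepsilon)$.

With stochastic losses, private semi-bandits were studied by Chen et al. (2020), and additive costs are known for linear and contextual bandits (Azize and Basu, 2022; Zhou, 2026). With full information, Asi et al. (2026) obtained regret $\tilde O(\sqrt T+1/\varepsilon)$ for experts. They pay for data-dependent updates with accumulated negative regret, and so do we.

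We borrow several other ideas.

- Correcting a public approximation along violated queries comes from private multiplicative weights (Hardt and Rothblum, 2010).
- Charging a user only for the positive tests that the user affects is close to Kaplan et al. (2021), Feldman and Zrnic (2021), and Cohen and Lyu (2023).
- Adding and deleting constraints under a determinant bound resembles the cutting-plane method of Vaidya (1996).
- Exploration in a local metric follows Abernethy et al. (2008).
- The lower bound uses the score form of fingerprinting (Bun et al., 2014; Cai et al., 2023).

### 1.4 Overview of Our Techniques

**Upper bounds.** Agarwal and Singh exploit the fact that expected linear loss depends only on the marginal law of the privacy noise. Under bandit feedback, noise that influences exploration also influences later loss estimates, and this argument fails.

We keep the tree-aggregation noise out of exploration altogether. A hidden iterate takes gradient steps in a public metric. Exploration is centered at a public point, which is corrected along one facet normal at a time. Three features make this cheap.

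1. A correction erases the component of each user's influence that it reveals. A user's total privacy loss therefore telescopes over all corrections.
2. The learner plays beyond the hidden iterate, on the side away from the public point. This earns enough to pay for the noise in each correction.
3. The metric is a sum of rank-one terms, which we call springs. Deleting a spring earns more than creating it costs, and only $O(N\log NT)$ springs are alive at once.

**Lower bounds.** The instance has many parallel chains of nearly equal optimal value. A private learner must play every chain many times to rule out a small hidden advantage. During those plays it has not yet learned a good path through the chain.

## 2 Model and Preliminaries

**Feedback Models.** An oblivious adversary fixes $l_1,\dots,l_T\in\mathbb R^N$. In round $t$ the learner plays $x_t$ from a polytope $\mathcal X$, and
$$\mathrm{Regret}=\mathbb E\sum_t\langle l_t,x_t\rangle-\min_{x\in\mathcal X}\sum_t\langle l_t,x\rangle .$$

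- *Semi-bandits.* The actions form a set $\mathcal A\subseteq\{0,1\}^N$ of vectors with at most $m$ ones, $\mathcal X=\mathrm{conv}\,\mathcal A$, and $l_t\in[0,1]^N$. The learner sees the coordinates of $l_t$ in the support of its action.
- *Combinatorial bandits.* The setting is the same, but the learner sees only $\langle l_t,x_t\rangle$.
- *Bandit linear optimization.* The polytope is arbitrary, $|\langle l_t,x\rangle|\le1$ on $\mathcal X$, and the learner sees only $\langle l_t,x_t\rangle$.

To play a point of $\mathcal X$ means to play a random vertex with that mean. In every model the loss of an action is at most $N$ in absolute value.

**Definition 2.1 (Differential Privacy).** An algorithm is $(\varepsilon,\delta)$-private if, for any two loss sequences that differ in one vector, the laws $P,Q$ of $(x_1,\dots,x_T)$ satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$.

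Throughout, $N,T\ge2$, $0<\varepsilon\le1$ and $\delta\le1/2$. The letter $C$ denotes a sufficiently large absolute constant, which may vary between occurrences.

**Notation.** Write $\|v\|_H^2=v^\top Hv$. In Section 3 and Appendix A we work in the affine hull of $\mathcal X$. A loss is then an affine function, and $l_t$ denotes its gradient.

Let $M\ge N$ bound the number of facets. Describe $\mathcal X$ by affine constraints $s_i(x)\ge0$ with gradients $a_i$, normalized so that $\max_{\mathcal X}s_i=1$. For semi-bandits we append all coordinate functions that are not constant on $\mathcal X$, and call these constraints *marked*. There are at most $2M$ constraints.

John's theorem gives $x_0$ and $H_0\succ0$ such that $\mathcal X$ lies between the $H_0$-balls about $x_0$ of radii $1/N$ and $1$. Since $s_i\in[0,1]$ on the smaller ball and $s_i$ attains $1$ in the larger,
$$\|a_i\|_{H_0^{-1}}\le N,\qquad s_i(x_0)\ge \frac1{2N}.\tag{1}$$

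## 3 Upper Bounds: Privacy Costs $N/\varepsilon^2$ Rounds

Call a pair $(c,H)$ *settled* if
$$s_i(c)\ge20\|a_i\|_{H^{-1}}\ \text{ for all }i,\qquad H\succeq\sum_{i\text{ marked}}\frac{a_ia_i^\top}{4s_i(c)^2}.$$
An *estimator of size $D\ge1$* takes a settled pair and draws an action with mean $c$. From the feedback it forms a vector $\hat l$ such that, for every admissible loss $l$, we have $\mathbb E\hat l=l$ and $\|\hat l\|_{H^{-1}}\le D$ surely.

**Theorem 3.1.** *Given an estimator of size $D$, run Algorithm 1 with*
$$\beta=\frac1{C\log MT},\qquad \eta=\frac1D\min\Big\{\sqrt{\frac{N\log NT}{T}},\ \frac{\varepsilon\beta}{C\log(T/\delta)}\Big\}.$$
*The algorithm is $(\varepsilon,\delta)$-private, and*
$$\mathrm{Regret}=O\Big(D\sqrt{NT\log NT}+\frac{DN}{\varepsilon}\log(NT)\log(MT)\log\frac T\delta\Big).$$

**Corollary 3.2.** *The bound holds with the following values of $D$.*

1. *Semi-bandits:* $D=2\sqrt m$.
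2. *Combinatorial bandits:* $D=O(m^{3/2}\sqrt{\log N\log M})$.
3. *Bandit linear optimization:* $D=O(\sqrt{N\log M})$.

**State.** The algorithm keeps a hidden point $z$, a public point $c$, and a public set of springs. Spring $j$ consists of a constraint $i_j$, a scale $\rho_j>0$, and a rest value $b_j$. Define
$$H=H_0+\sum_j\frac{a_{i_j}a_{i_j}^\top}{(20\rho_j)^2},\qquad d_i=\|a_i\|_{H^{-1}},\qquad y_j=\frac{s_{i_j}(z)-b_j}{20\rho_j}.$$
Let $\rho_i^*$ be the smallest scale of a live spring on constraint $i$, or $2$ if there is none. Put $r_i=\max\{d_i,\rho_i^*/2\}$ for marked $i$, and $r_i=d_i$ otherwise.

The algorithm uses two operations.

- **Test$(q,\theta)$** publishes whether $q+\zeta\ge\theta$, where $\zeta$ is fresh logistic noise of scale $\beta$. If so, the test *fires*. The log-odds of firing are $(q-\theta)/\beta$.
- **Sync$(i)$** sets $v=H^{-1}a_i/d_i$ and $z\leftarrow z+\xi v$, with fresh $\xi\sim\mathcal N(0,\beta^2)$. It publishes the new value $s_i(z)$ and moves $c$ along $v$ until $s_i(c)=s_i(z)$.

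> **Algorithm 1: Private bandit template**
>
> Start with $z=c=x_0$ and no springs. In round $t$:
> 1. Call Repair.
> 2. Toss a fair coin.
>    - On heads, use the estimator at $(c,H)$ and put $g_t=2\hat l$.
>    - On tails, put $g_t=0$ and compute the tree estimate $\tilde z$ defined below. Play $c+4(\tilde z-c)$ if it lies in $\mathcal X$, and $c$ otherwise.
> 3. Set $z\leftarrow z-\eta H^{-1}g_t$ and update the tree.

> **Algorithm 2: Repair**
> 1. For each spring $j$ in turn, delete it if Test$(y_j,11)$ fires.
> 2. For each constraint $i$ in turn, run Test$(|s_i(z)-s_i(c)|/d_i,\,3)$. At the first test that fires, call Sync$(i)$ and go to line 1.
> 3. If $s_i(c)<20r_i$ for some $i$, put $\rho=r_i$, call Sync$(i)$, and then create the spring $(i,\rho,s_i(c))$. With the updated $H$, add $H^{-1}a_i/\rho$ to both $z$ and $c$. Go to line 1.
> 4. Return.

The algorithm *halts*, and plays $x_0$ from then on, after completing a line that either makes the $2NT$-th call to Sync or creates a spring of scale below $\rho_{\min}=1/(20N^2T^2)$.

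Whenever Repair returns, $(c,H)$ is settled. Indeed $s_i(c)\ge20d_i$ for all $i$, so $c\in\mathcal X$. For marked $i$ we also have $\rho_i^*\le s_i(c)/10\le1/10$, so a spring of scale $\rho_i^*$ exists.

**Tree aggregation.** Given its published value, Sync$(i)$ acts on $z$ as an affine map. Its linear part is the $H$-orthogonal projection $I-va_i^\top/d_i$. At all times, therefore,
$$z=(\text{a public vector})-\eta\sum_r\Pi_rH_r^{-1}g_r,\tag{2}$$
where $H_r$ is the metric of round $r$ and $\Pi_r$ is the public product of the projections applied since that round.

We apply the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) to this sum. When a dyadic interval of rounds ends, publish its current contribution to (2), plus independent $\mathcal N(0,\beta^2H^{-1})$ noise. Apply all later projections to the published vector. To form $\tilde z$ in round $t$, add the public vector in (2) to the vectors of the dyadic intervals that partition $[1,t-1]$.

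### 3.1 Proof of Theorem 3.1

Put $\ell=1+\log_2T$. Both parts of the proof use the following contraction.

**Lemma 3.3 (Erasure).** *Let a vector $w$ undergo the projections of all subsequent calls to Sync, and measure it in the current metric. Then $\|w\|_H^2$ never increases. It drops by $\langle a_i,w\rangle^2/d_i^2$ at Sync$(i)$, and by $\langle a_{i_j},w\rangle^2/(20\rho_j)^2$ when spring $j$ is deleted.*

*Proof.* The first drop is Pythagoras' theorem, and the second follows from the definition of $H$. A spring on $i$ is created only just after Sync$(i)$. At that moment $\langle a_i,w\rangle=0$, so the norm is unchanged. ∎

**Privacy.** Let the transcript consist of all published values, the coins used to choose actions, and the actions. Fix two loss sequences that differ only in round $t_0$, and let $P,Q$ be the two laws of the transcript.

Given a transcript prefix, the two runs have the same public state and the same $g_t$ for $t\ne t_0$. Their hidden points differ by a vector $w$. It is created in round $t_0$ with $\|w\|_H\le\Delta:=4\eta D$, and it then evolves as in Lemma 3.3.

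Define the *shift* of a test as the difference between the two values of its argument $q$. Define the shift of Sync$(i)$ as $\langle a_i,w\rangle/d_i$. Every shift is at most $\Delta$ in absolute value.

A test that fires is followed by a deletion or a Sync, which lowers $\|w\|_H^2$ by at least the squared shift of the test. So, along every transcript:

- the squared shifts of the tests that fire sum to at most $\Delta^2$;
- the squared shifts of the calls to Sync sum to at most $\Delta^2$;
- at most $\ell$ tree releases are shifted, each by $H$-norm at most $\Delta$.

**Lemma 3.4 (Only Firing Is Charged).** *Let $P_1,Q_1$ be laws of a bit $F$ whose log-odds differ by $h$. If $\lambda\ge1$ and $\lambda|h|\le1/4$, then*
$$\mathbb E_{P_1}\Big[\big(P_1(F)/Q_1(F)\big)^\lambda e^{-3\lambda^2h^2F}\Big]\le1 .$$

*Proof.* Let $p=P_1(1)$ and $x=\lambda h$. Then $P_1(F)/Q_1(F)=(1-p+pe^{-h})e^{hF}$. The expectation is
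$$(1-p+pe^{-h})^\lambda(1-p+pe^{x-3x^2})\le\exp\Big(p\big[\lambda(e^{-h}-1)+e^{x-3x^2}-1\big]\Big).$$
We have $\lambda(e^{-h}-1)\le-x+x^2$. Applying $\log(1+y)\ge y-y^2$ at $y=x-x^2$ gives $e^{x-3x^2}\le1+x-x^2$. The bracket is therefore nonpositive. ∎

Take $\lambda=2\log(1/\delta)/\varepsilon\ge1$. The choice of $\eta$ gives $\lambda\Delta/\beta\le1/4$ and $(4+\ell)\lambda\Delta^2/\beta^2\le\varepsilon/2$.

For a Gaussian release with shift $h\beta$, the $\lambda$-th moment of the likelihood ratio is $e^{\lambda(\lambda+1)h^2/2}\le e^{\lambda^2h^2}$. Discount the running value of $(dP/dQ)^\lambda$ by this factor at each Gaussian release, and by $e^{3\lambda^2h^2}$ at each test with shift $h\beta$ that fires. By Lemma 3.4 the result is a supermartingale. The three bounds above give
$$\mathbb E_P(dP/dQ)^\lambda\le \exp\big((4+\ell)\lambda^2\Delta^2/\beta^2\big)\le e^{\lambda\varepsilon/2}.$$
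Markov's inequality yields $P(dP/dQ>e^\varepsilon)\le e^{-\lambda\varepsilon/2}=\delta$. This proves privacy.

**Regret Analysis.** We first count the springs.

**Lemma 3.5 (Few Springs).** *At most $A=O(N\log NT)$ springs are alive at any time.*

*Proof.* Ignore the spring that causes a halt, if there is one. The other scales lie in $[\rho_{\min},N]$.

Consider the $k$ live springs that were created with $\rho=d_i$, and add them to $H_0$ in order of creation. When each was created, $H$ dominated the sum of $H_0$ and its predecessors in this list. Each addition therefore multiplies the determinant by at least $1+1/400$. By (1),
$$(1+1/400)^k\le(1+kN^2/\rho_{\min}^2)^N.$$
Since $k\le2NT$, this gives $k=O(N\log NT)$.

Every other spring lies on one of at most $N$ marked constraints. Its scale is at most half that of each older live spring on the same constraint. So each marked constraint carries $O(\log NT)$ of them. ∎

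Test and Sync draw at most $\mathrm{poly}(M,T)$ noise variables. Each lies outside $[-1,1]$ with probability at most $2e^{-1/\beta}$. Replace each by its conditional law on $[-1,1]$. This changes the run by at most $1/(NT)$ in total variation, and hence the regret by $O(1)$. The noises remain independent and symmetric. We analyze this modified run.

Three invariants now hold.

- **(a)** A spring is deleted only if $y_j\ge10$, and $y_j\le14$ at all times. Indeed, line 1 of Repair leaves $y_j<12$, and a new spring starts at $y_j=0$. Before line 1 runs again, $z$ makes at most two moves, each of $H$-norm at most $1$. Finally, $y_j$ is $1$-Lipschitz in that norm.
- **(b)** Line 2 calls Sync$(i)$ only if $|s_i(z)-s_i(c)|\ge2d_i$. If none of its tests fires, then $|s_i(z)-s_i(c)|\le4d_i$ for all $i$.
- **(c)** Every spring has $b_j\le25\rho_j$. Before its creation $s_i(c)<20\rho_j$, and by (b) the call to Sync changes $s_i(c)$ by at most $5d_i\le5\rho_j$.

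The evolution of $(z,c,H)$ never uses the tree noise. Given that evolution, $\tilde z-z$ is a centered Gaussian. By Lemma 3.3, $\langle a_i,\tilde z-z\rangle$ has variance at most $\ell\beta^2d_i^2$. The symmetric event that $|\langle a_i,\tilde z-z\rangle|\le d_i$ for all $i$ thus has probability at least $1-1/(NT)$.

On this event, $c+4(\tilde z-c)\in\mathcal X$ by (b). Averaging over the coin, the expected loss in round $t$ is within $O(1/T)$ of the loss of
$$\tfrac12c+\tfrac12\big(c+4(z-c)\big)=2z-c .\tag{3}$$

Let $x^*$ be the best fixed action and put $u=(1-1/T)x^*+x_0/T$. Replacing $x^*$ by $u$ changes the regret by at most $2N$, and $s_i(u)\ge1/(2NT)$ by (1). Define
$$\Phi=\tfrac12\|z-u\|_{H_0}^2+\sum_j\phi_j+\tfrac12\|z-c\|_H^2,\qquad \phi_j=\Big(1-\frac{y_j}{20}\Big)\frac{s_{i_j}(u)-b_j}{\rho_j}+\frac{y_j^2}2 .$$
For a fixed set of springs, completing the squares gives
$$\Phi=\tfrac12\|z-u\|_H^2+\tfrac12\|z-c\|_H^2+(\text{a term independent of }z,c).\tag{4}$$
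By (a) and (c),
$$\phi_j\ge\frac{0.3\,s_{i_j}(u)}{\rho_j}-25\Big(1-\frac{y_j}{20}\Big)+\frac{y_j^2}2\ge\frac{0.3\,s_{i_j}(u)}{\rho_j}-26.\tag{5}$$

**Lemma 3.6 (Potential Changes).** *Apart from terms of conditional mean zero, the operations affect $\Phi$ as follows.*

1. *A gradient step adds at most $-\eta\langle g_t,2z-c-u\rangle+4\eta^2D^2$.*
2. *A Sync in line 2 lowers $\Phi$ by at least $1$.*
3. *The creation of a spring in line 3, together with its Sync and translation, raises $\Phi$ by at most $1$.*
4. *A deletion lowers $\Phi$ by at least $2$.*

*Proof.* The first claim follows by expanding (4).

A Sync removes the $v$-component of $z-c$. By (4) it changes $\Phi$ by
$$\xi\,v^\top H(z-u)+\frac{\xi^2}2-\frac{(s_i(z)-s_i(c))^2}{2d_i^2}.$$
The first term has mean zero and the second is at most $1/2$. In line 2 the last term is at most $-2$, by (b). This proves the second claim.

In line 3 the Sync costs at most $1/2$. Afterwards $s_i(z)=s_i(c)$, so the new spring does not change $\|z-c\|_H$. It adds $\phi_j=(s_i(u)-s_i(z))/\rho$. By (4), the translation then adds
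$$\frac{s_i(z)-s_i(u)}\rho+\frac{\|a_i\|_{H^{-1}}^2}{2\rho^2}.$$
The first term cancels $\phi_j$, and the second is at most $1/2$. This proves the third claim.

At a deletion $y_j\ge10$, so the first inequality in (5) gives $\phi_j\ge37$. Moreover, $\|z-c\|_H$ does not increase. ∎

Let $n_s,n_a,n_r$ count the operations of types 2, 3 and 4. Lemma 3.5 gives $n_r\ge n_a-A$, so their total contribution is at most
$$-n_s+n_a-2n_r\le2A-(n_s+n_a).$$
Initially $\Phi\le1/2$, and at the end $\Phi\ge-26A$. If the algorithm halts, then either $n_s+n_a=2NT$, or some spring has scale below $\rho_{\min}$. In the second case (5) gives $\Phi\ge3NT-26A$.

Let $\tau$ be the number of rounds played before a halt, with $\tau=T$ if there is none. Sum Lemma 3.6 over the boundedly many operations. Since $g_t$ has conditional mean $l_t$,
$$\eta\,\mathbb E\sum_{t\le\tau}\langle l_t,2z_t-c_t-u\rangle\le1+28A+4\eta^2D^2T-2NT\,\Pr(\text{halt}).$$
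The rounds after a halt cost at most $2NT$. As $\eta\le1$, the last term pays for them. With (3) we obtain $\mathrm{Regret}=O(A/\eta+\eta D^2T)$. Substituting $\eta$ proves the theorem. ∎

### 3.2 Proof of Corollary 3.2

**Semi-bandits.** Draw an action $x$ with mean $c$. Let $\hat l$ be the sum of $l(i)\,a_i/s_i(c)$ over the marked coordinates $i$ in the support of $x$, where $l(i)$ is the observed loss of coordinate $i$. Coordinate $i$ is observed with probability $s_i(c)$, so $\hat l$ is unbiased. For any $w$, Cauchy–Schwarz and settledness give
$$\langle\hat l,w\rangle^2\le m\sum_{i\text{ marked}}\frac{\langle a_i,w\rangle^2}{s_i(c)^2}\le4m\|w\|_H^2 .$$

**Combinatorial bandits.** There are at most $(N+1)^m$ vertices, and the losses are bounded by $m$. Apply Lemma A.1.

**Bandit linear optimization.** Let $n\le N$ be the dimension of $\mathcal X$. By concentration on the sphere, a random orthonormal basis $q_1,\dots,q_n$ has, with probability at least $1/2$,
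$$|\langle a_i,H^{-1/2}q_k\rangle|\le d_i/r\quad\text{for all }i,k,\qquad\text{where } r=\sqrt{n/(C\log M)}.$$
Fix such a basis. Draw $k$ and a sign uniformly, and play $c\pm rH^{-1/2}q_k\in\mathcal X$. If the observed loss is $L$, put $\hat l=\pm(n/r)L\,H^{1/2}q_k$. This vector is unbiased, and $\|\hat l\|_{H^{-1}}\le n/r$. ∎

### 3.3 Semi-Bandits with Arbitrary Action Sets

**Theorem 3.7.** *For every action set $\mathcal A$, there is an $(\varepsilon,\delta)$-private semi-bandit algorithm with regret*
$$O\Big(\sqrt{mNT\log NT}+\frac{\sqrt m\,N^{3/2}}\varepsilon\log^2(NT)\log\frac T\delta\Big).$$

*Proof.* Make three changes to the algorithm.

- Take $\beta=1/(C\sqrt N\log NT)$.
- Replace the tests of line 2 by the single Test$(\|z-c\|_H,3)$.
- Let every Sync add $\mathcal N(0,\beta^2H^{-1})$ noise to $z$, publish $z$, and set $c=z$.

The linear part of Sync is now zero, and its shift is $\|w\|_H$. So the privacy proof applies unchanged.

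For the regret, condition each Sync noise on having $H$-norm at most $1$. The new $\beta$ makes the total variation cost at most $1/(NT)$. It also gives $\|\tilde z-z\|_H\le1$ with probability at least $1-1/(NT)$.

In (b), firing now implies $\|z-c\|_H\ge2$, and not firing implies $\|z-c\|_H\le4$. The first fact gives the same potential drop as before. The second gives the same bound for every constraint. The rest of the proof is unchanged, with $D=2\sqrt m$. ∎

## 4 Lower Bounds

Consider a graph with $J=\lfloor N/2m\rfloor$ edge-disjoint chains from a source to a sink. Each chain has $m$ consecutive pairs of parallel edges. A path is a chain $j$ together with a vector $\sigma\in\{\pm1\}^m$. The convex hull of the paths is a flow polytope with at most $N$ facets.

Put $\nu=\sqrt m$ for semi-bandit feedback and $\nu=m^{3/2}$ for bandit feedback.

**Theorem 4.1.** *There is an absolute constant $m_0$ with the following property. Let $m_0\le m\le N/2$ and $\delta\le(NT)^{-3}$. Every $(\varepsilon,\delta)$-private algorithm on this graph has worst-case regret*

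1. *$\Omega(\nu N/\varepsilon)$, if $T\ge\nu^2N/(m\varepsilon)$;*
2. *$\Omega(m\min\{T,\nu/\varepsilon\})$ for every $T$, if $J=1$. Under bandit feedback this holds even if the learner may play any $\sigma\in[-1,1]^m$.*

Part 1 matches the privacy terms in the first two rows of Table 1. For the third row, take $m=\lfloor N/2\rfloor$ in part 2 and divide the losses by $m$. This gives $\Omega(\min\{T,N^{3/2}/\varepsilon\})$.

### 4.1 Proof of Theorem 4.1

**The instance.** Let $\pi(t)\propto e^{-1/(1-t^2)}$ be a density on $(-1,1)$, and let $\psi=-\pi'/\pi=2t/(1-t^2)^2$. Under $\pi$, the functions $\psi$, $\psi'$ and $\psi^2/|t|$ have moments of all orders. Also $\mathbb E\psi=0$ and $\mathbb E\psi^2=\mathbb E\psi'$.

Each chain has a parameter $\theta\in(-1,1)^m$. In each round it draws fresh independent $\xi_0,\dots,\xi_m\sim\pi$, and gives edge $\sigma_i$ of pair $i$ the loss
$$\tfrac12+\tfrac16\big(\xi_0-\sigma_i(\theta_i+\xi_i)\big)\in[0,1].$$
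The best path in the chain has mean loss $m/2-\|\theta\|_1/6$. Path $\sigma$ exceeds this by $(\|\theta\|_1-\langle\theta,\sigma\rangle)/6$. It suffices to bound the regret on random instances, since averaging then yields a fixed loss sequence.

Fix a chain and an integer $n$. Let $E$ be the event that the chain is played at least $n$ times. Call a round *counted* if it is one of the first $n$ plays of the chain, and put $h=\frac1n\sum_{t\text{ counted}}\sigma_t$.

**Lemma 4.2 (Early Plays Are Poor).** *There are absolute constants $c_0,c_1\in(0,1/16)$ with the following property. Let the chain have $\theta\sim\pi^{\otimes m}$, independently of the other chains, and let $1\le n\le c_0\nu/\varepsilon$. Then*
$$\Pr\big(E\text{ and }\|\theta\|_1-\langle\theta,h\rangle\le c_1m\big)\le\frac1{12m}.$$

*Proof.* From now on $\psi$ denotes the vector $(\psi(\theta_i))_i$, and $\Psi=\mathrm{diag}(\psi'(\theta_i))$. Call $\theta$ *typical* if the coordinate averages of $|\psi|$, $\psi^2$, $\psi'$, $(\psi')^2$ and $\psi^2/|t|$ are all within $m^{-1/4}$ of their means. By the moment bounds, $\theta$ is atypical with probability $O(m^{-10})$.

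*Step 1: reduction to a quadratic form.* For a small constant $\kappa$ chosen below, put
$$\Lambda=n/\kappa^2,\qquad G=\sum_{t\text{ counted}}\sigma_t\sigma_t^\top,\qquad Z=\Lambda(\Lambda I+G)^{-1},\qquad Y=I-Z.$$
We have $\operatorname{tr}G\le nm$, $ZGZ\preceq\Lambda I$ and $G\succeq nhh^\top$. For $m\ge\kappa^{-2}$ these facts give, in order,
$$\operatorname{tr}Y\le\kappa^2m,\qquad\sum_{t\text{ counted}}|\langle\sigma_t,Z\psi\rangle|\le\frac{n\|\psi\|_2}\kappa,\qquad Y\succeq\frac{hh^\top}{2m}.\tag{6}$$

Suppose that $\theta$ is typical and the event of the lemma occurs. Put $e_i=1-h_i\operatorname{sgn}\theta_i\in[0,2]$, so that $\sum_i|\theta_i|e_i\le c_1m$. By Cauchy–Schwarz,
$$\langle\psi,h\rangle=\|\psi\|_1-\sum_i|\psi_i|e_i\ge\|\psi\|_1-\Big(2c_1m\sum_i\frac{\psi_i^2}{|\theta_i|}\Big)^{1/2}=\Omega(m),$$
provided $c_1$ is small. By (6), $S:=\psi^\top Y\psi\ge c_2m$ for a constant $c_2\in(0,1)$ that does not depend on $\kappa$. It remains to show that $\Pr(S\ge c_2m)=o(1/m)$.

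*Step 2: integration by parts.* Define
$$f(S)=\min\big\{1,\ e^{(S-c_2m)/m^{2/3}}\big\},\qquad V=f(S)\,Z\psi.$$
Stop the interaction after the last counted round. Its likelihood depends on $\theta$ only through the feedback in counted rounds.

- Semi-bandit feedback is a function of $\xi_0$ and $(\theta_i+\xi_i)_i$. The score of these variables with respect to $\theta$ is $w_t=(\psi(\xi_i))_{i\ge1}$.
- Bandit feedback is a function of $(\xi_i)_{i\ge1}$ and $\xi_0-\langle\sigma_t,\theta\rangle/m$. Their score is $w_t=-\psi(\xi_0)\sigma_t/m$.

Integrating by parts in $\theta$, with the actions held fixed, gives
$$\mathbb E\langle\psi,V\rangle=\mathbb E\operatorname{div}_\theta V+\sum_t\mathbb E\varphi_t,\qquad\varphi_t=\mathbf 1\{t\text{ counted}\}\langle w_t,V\rangle.\tag{7}$$

*Step 3: privacy.* Run the algorithm with $l_t$ replaced by a conditionally independent copy, while keeping the original noise of round $t$ in $w_t$. The joint law of the parameters and the actions is unchanged, and the original noise is now independent of both. So $\varphi_t$ has mean zero in this experiment. Its $L^2$ norm is $O(m)$ in both experiments.

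Apply Lemma B.1 and sum over $t$. Under semi-bandit feedback the $\varepsilon$-terms total at most $C\varepsilon n\,\mathbb E[f\|\psi\|_2]$. Under bandit feedback, by (6), they total at most $C\varepsilon n\,\mathbb E[f\|\psi\|_2]/(\kappa m)$. The $\delta$-terms total $O(mT\sqrt\delta)=O(m^{-1/2})$. If $c_0$ is small in terms of $\kappa$, both cases give
$$\Big|\sum_t\mathbb E\varphi_t\Big|\le\kappa\sqrt m\;\mathbb E\big[f\|\psi\|_2\big]+O(m^{-1/2}).\tag{8}$$

*Step 4: the tail bound.* We have
$$\langle\psi,V\rangle=f\cdot(\|\psi\|_2^2-S),\qquad\operatorname{div}_\theta V=f\operatorname{tr}(Z\Psi)+2f'\,\psi^\top Z\Psi Y\psi.$$
Moreover $0\le f'\le m^{-2/3}f$, and $|\operatorname{tr}(Y\Psi)|\le\kappa\sqrt m\,\|\Psi\|_F$ by (6). So (7) and (8) yield $\mathbb E[f\cdot(S-U)]\le O(m^{-1/2})$, where
$$U=\big|\|\psi\|_2^2-\operatorname{tr}\Psi\big|+\kappa\sqrt m\big(\|\Psi\|_F+\|\psi\|_2\big)+2m^{-2/3}\|\Psi\|_F\|\psi\|_2^2 .$$

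For typical $\theta$ we have $U\le C\kappa m+O(m^{5/6})$. This is at most $c_2m/2$ once $\kappa$ is small and $m$ is large. Since $\mathbb EU^2=O(m^2)$, atypical $\theta$ contribute $O(m^{-4})$ to $\mathbb EU$. Therefore
$$\mathbb E\big[f\cdot(S-c_2m/2)\big]\le O(m^{-1/2}).$$
The integrand is at least $c_2m/2$ when $S\ge c_2m$. It is negative only when $S<c_2m/2$, and there it is at least $-m\,e^{-c_2m^{1/3}/2}$. Hence $\Pr(S\ge c_2m)=O(m^{-3/2})$. ∎

**Part 2.** Take $n=\min\{T,\lfloor c_0\nu/\varepsilon\rfloor\}$, which is positive for large $m_0$. With one chain, $E$ is certain. By Lemma 4.2 the first $n$ rounds cost $\Omega(nm)$ against the path of least mean loss. The later rounds have nonnegative expected cost. The proof of the lemma used only $\sigma_t\in[-1,1]^m$.

**Part 1.** Take $n=\lfloor c_0\nu/\varepsilon\rfloor$, so that $1\le n\le T/2$.

We first make the chains nearly equal. By Chebyshev's inequality, $\|\theta\|_1$ lies in an interval of length $2\sqrt m$ with probability at least $3/4$. Some subinterval $W$ of length $m^{-1/2}\le m/\nu$ therefore has probability at least $1/(3m)$. In the *base instance*, draw the parameters of the chains independently from $\pi^{\otimes m}$ conditioned on $\|\theta\|_1\in W$.

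Next we force exploration. Fix a chain $j$. Modify the base instance by setting all losses on that chain to zero with probability $\alpha$, independently in each round. Let $p(\alpha)$ be the probability of $E$ for this chain.

The derivative $p'(\alpha)$ is the sum over $t$ of the effect on $\Pr(E)$ of zeroing round $t$. If round $t$ is not counted, zeroing it does not affect $E$: either another chain is played, or $E$ has already occurred. Applying privacy to the event $E\cap\{t\text{ counted}\}$ gives
$$|p'(\alpha)|\le\sum_t\big(2\varepsilon\Pr(t\text{ counted})+\delta\big)\le2\varepsilon n+T\delta.$$
It follows that $|p(1/\nu)-p(0)|\le1/4$.

At $\alpha=1/\nu$, the best mean loss on chain $j$ falls by at least $m/(3\nu)$. In the base instance the optima of different chains differ by at most $m/(6\nu)$. Every round spent on another chain therefore costs at least $m/(6\nu)$. If $p(1/\nu)\le3/4$, the regret on the modified instance is at least
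$$\frac14\cdot\frac T2\cdot\frac m{6\nu}\ge\frac{\nu N}{48\varepsilon},$$
and we are done.

Otherwise $p(0)\ge1/2$ for every chain. Conditioning on $W$ increases the probability in Lemma 4.2 by a factor of at most $3m$. So, with probability at least $1/4$, a given chain is played $n$ times and those plays have total mean excess at least $nc_1m/6$. Summing over the chains, the regret on the base instance is $\Omega(Jnm)=\Omega(\nu N/\varepsilon)$. ∎

## 5 Conclusion

On polytopes with polynomially many facets, the worst-case price of approximate differential privacy is the regret of $N/\varepsilon^2$ rounds, up to logarithmic factors. This holds for semi-bandits, combinatorial bandits and bandit linear optimization.

Three questions remain open. For semi-bandit action sets with exponentially many facets, Theorems 3.7 and 4.1 differ by a factor of $\sqrt N$ in the privacy term. Our privacy analysis sums squared shifts, so it does not give the price of pure privacy. Finally, the two combinatorial rates are undetermined at horizons shorter than those in Theorem 4.1.

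## Appendix A: An Estimator for Polytopes with Few Vertices

**Lemma A.1.** *Suppose that $\mathcal X$ has $K\ge2$ vertices and that losses are at most $B$ in absolute value. Under bandit feedback there is an estimator of size $O(B\sqrt{\log K\log M})$.*

*Proof.* Choose coordinates in which $c=0$ and $H=I$. Put $\mu_1=\sqrt{2\log400K}$, $\mu_2=\sqrt{2\log800M}$ and $R=2\mu_1\mu_2$.

We claim that there is a random pair $(x,w)$, with $x$ a vertex and $\|w\|_2\le R$, such that
$$\mathbb Ex=0,\qquad\mathbb Ew=0,\qquad\mathbb E\,wx^\top=I.$$
Given such a pair, play $x$ and let $\hat l$ be the observed loss times $w$. This vector is unbiased and has norm at most $BR$.

Suppose the claim fails. The attainable triples of expectations form a compact convex set. Separation gives vectors $p,b$ and a matrix $F$ with
$$\langle p,x\rangle+R\|Fx+b\|_2<\operatorname{tr}F\quad\text{for every vertex }x.$$
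Since $0\in\mathcal X$, it follows that $\operatorname{tr}F>0$.

Let $\gamma$ be a standard Gaussian vector. By Gaussian tail bounds and settledness, the following both hold with probability at least $0.99$:

- $|\langle\gamma,Fx+b\rangle|\le\mu_1\|Fx+b\|_2$ at every vertex;
- $\pm\gamma/\mu_2\in\mathcal X$.

On this event, the affine inequalities
$$\pm\langle\gamma,Fx+b\rangle\le\frac{\operatorname{tr}F-\langle p,x\rangle}{2\mu_2}$$
hold at the vertices, and hence throughout $\mathcal X$. Evaluate them at $x=\pm\gamma/\mu_2$ with matching signs, and average. This gives $\gamma^\top F\gamma\le\frac12\operatorname{tr}F$.

So $X=\gamma^\top F\gamma-\operatorname{tr}F$ is negative with probability at least $0.99$. But a centered Gaussian quadratic form satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$. By Cauchy–Schwarz and Hölder,
$$\Pr(X>0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{60},$$
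which is a contradiction. ∎

## Appendix B: A Fact about Indistinguishable Laws

**Lemma B.1.** *Let $\varepsilon\le1$. Suppose that $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. Then every square-integrable $\varphi$ satisfies*
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le2\varepsilon\,\mathbb E_Q|\varphi|+\sqrt\delta\,\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(Q)}\big).$$

*Proof.* For densities $p,q$,
$$|p-q|\le2\varepsilon q+(p-e^\varepsilon q)_++(e^{-\varepsilon}q-p)_+ .$$
The last two terms each have mass at most $\delta$, and they are bounded by $p$ and $q$ respectively. Integrate against $|\varphi|$ and apply Cauchy–Schwarz. ∎
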